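# What one agent can learn from Newton-Raphson consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how private the local costs in Newton-Raphson consensus are from a single agent that slightly perturbs its updates and observes only its own variables. We treat the scalar synchronous recursion in exact arithmetic. The consensus matrix is fixed and symmetric, and satisfies an invertibility condition that holds whenever the self-weights are at least 1/2. The costs are analytic and non-quadratic, with second derivatives that are bounded or are sums of exponentials. We prove that two networks with a common equilibrium respond identically if and only if they are matched by an equitable partition whose cells carry the same cost up to quadratic terms. Hence, if the costs are pairwise distinct up to quadratic terms, one agent determines the number of agents, the consensus matrix and every cost, up to relabeling and quadratic terms. One convergent run suffices, with a fixed probing signal that is arbitrarily small and tends to zero.**

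***Index Terms*— distributed optimization, Newton-Raphson consensus, network identifiability, equitable partitions, privacy**

## I. Introduction

Distributed optimization is often motivated by the wish to keep each cost function with its owner. The Newton-Raphson consensus (NRC) of Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] seems well suited to this purpose. Its agents transmit neither their costs nor their estimates. They exchange two running averages, whose ratio tells them where to move.

Proposition 3 of [1] shows that small errors in the initial values of these averages displace the common limit. A single agent can create such errors on purpose, and can vary them over time. We ask what it learns from the reaction of the network. This agent knows neither the graph nor its size, and it receives only one weighted sum of its neighbors' messages.

### A. Previous work

For linear consensus, what an agent learns is a matter of observability [3]. Equitable partitions, and graph symmetries in particular, create modes that can be neither excited nor seen [4], [5]. They are not the only obstruction [6].

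Reconstruction attacks on distributed optimization have been given for adversaries that see all the iterates [7], [8], and for attackers adjacent to their victims [9]. El Mrini, Cyffers and Bellet [10] reach distant agents by solving the linear equations of the gossip steps, with a known matrix. On the defensive side, zero-sum masks protect the affine parts of the costs [11].

Nonlinearity is known to help identification. The weights of neural networks with a known activation function can be recovered from their input-output maps [12], [13], [14]. Unknown nonlinearities on a known acyclic graph are studied in [15], with all nodes excited. Joly [16] shows that one cell reveals qualitative features of a generic coupled cell system.

We borrow four ideas: separating units by their singularities [13], [14], eliminating ridge functions by differentiation [17], relating synchrony to equitable partitions [18], and using one universal input [19].

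### B. Contribution

Under Assumption 1 below, we characterize exactly which networks one agent can tell apart around an equilibrium. The graph, its size, the weights and the nonlinearities are all unknown, the graph may have cycles, and no genericity is assumed. We are not aware of an earlier characterization of this kind for a distributed optimization algorithm.

The only ambiguities are quadratic terms and a weighted form of fractional isomorphism [20]. The latter reduces to a relabeling when the costs are distinct up to quadratic terms. Thus the division performed by NRC exposes agents that linear observability declares hidden. These are uniqueness results for exact data, and we give no error bounds for noisy data. The proofs are collected in the Appendix.

## II. Problem formulation

The agents are $0,1,\dots,N-1$, with $N\ge2$, and agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$. As in [1], let

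$$h_i(x):=f_i''(x),\qquad g_i(x):=f_i''(x)\,x-f_i'(x).$$

We write $\varphi_i:=(g_i,h_i)$ and $s_i:=(y_i,z_i)$. For a fixed $\varepsilon\in(0,1]$, NRC is the recursion

$$\begin{aligned}
m_i(k)&=s_i(k-1)+\varphi_i(x_i(k-1))-\varphi_i(x_i(k-2)),\\
s_i(k)&=\textstyle\sum_j P_{ij}\,m_j(k),\\
x_i(k)&=(1-\varepsilon)\,x_i(k-1)+\varepsilon\,\frac{y_i(k-1)}{z_i(k-1)} ,
\end{aligned}\tag{1}$$

where $m_i(k)$ is the message of agent $i$. This is system (9) of [1], with $P$ standing for $P^M$ if $M$ consensus steps are made per iteration. It is also the algorithm of [2], apart from a lower threshold on $z_i$. The listing of Algorithm 1 in [1] forms the quotient one step earlier, and we do not treat that variant. Runs are understood to involve no division by zero. With the zero initialization of [1], the first update of $x_i$ is skipped.

An *equilibrium* is a state in which $x_i=x^*$ and $s_i=s^*:=(x^*z^*,z^*)$ for all $i$, with $z^*>0$. With the standard initialization, $x^*$ minimizes $\sum_i f_i$.

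Agent 0 is the probing agent. Let $A:=(P_{ij})_{i,j\ge1}$ and $b:=(P_{i0})_{i\ge1}$.

**Assumption 1.**

(a) $P$ is symmetric and stochastic, $P^k\to\frac1N\mathbb 1\mathbb 1^T$, and $A$ is invertible.

(b) Each $f_i$ is real analytic on $\mathbb R$, with $f_i''>0$. For $i\ge1$, $f_i''$ is not constant, and it is the sum of a bounded function and finitely many real exponentials $ce^{ax}$.

On a connected graph, $A$ is invertible whenever all $P_{ii}\ge1/2$. Indeed, for $v\neq0$,

$$v^TAv\ \ge\ \sum_{i<j}A_{ij}(v_i+v_j)^2+\sum_i b_iv_i^2\ >\ 0 .$$

Part (b) covers logistic and pseudo-Huber costs, as well as the test functions of [1]. The growth condition is used only through the following consequence: no linear combination of such second derivatives is a non-constant polynomial.

Suppose that the network is at an equilibrium for $k\le0$. For $k\ge1$, let agent 0 send messages $m_0(k)=u(k)=(Y(k),Z(k))$ of its choice. Its *response* is the sum that it receives,

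$$o(k):=\sum_{i\ge1}b_i\,m_i(k).\tag{2}$$

**Definition 2.** Two networks $(P,f)$ and $(\tilde P,\tilde f)$ are *equivalent* if their agents other than 0, taken together, can be partitioned into cells such that:

1. each cell contains equally many agents from the two networks;
2. the costs within a cell differ by polynomials of degree at most two;
3. any two agents of a cell give the same total weight to each cell, and the same weight to agent 0.

Condition 3 says that the partition is *equitable*.

## III. Identification from a single agent

Consider two agents in symmetric positions. A first perturbation moves their estimates in the same way. If their curvatures then change by different amounts, their variables $z_i$ separate.

A later input $u=(Y,Z)$ reaches agent $i$ in the form $s_i=p_i(u-Q_i)$, where $p_i>0$ and the point $Q_i=(Y_i,Z_i)$ depends on the earlier inputs. The agent therefore computes

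$$\frac{y_i}{z_i}=\frac{Y-Y_i}{Z-Z_i},$$

which is the slope of the line from $Q_i$ to $u$. This function is singular at $Q_i$, and functions with different singular points cannot cancel. By analyticity, the singularities are already determined by small inputs, so agent 0 never has to approach them. The precise statement follows.

**Proposition 3.** Consider two networks with $N$ and $\tilde N$ agents that satisfy Assumption 1, use the same $\varepsilon$, and start from equilibria with the same $s^*$. Let $n:=N+\tilde N-2$ and $T:=2n^2+n+1$. The following are equivalent:

(i) the networks are equivalent;

(ii) their responses agree at all times, for all inputs for which they are defined;

(iii) the second components of $o(1),\dots,o(T)$ agree for all inputs in some neighborhood of the constant input $s^*$.

**Corollary 4.** Suppose that (iii) holds, and that no two of $f_1,\dots,f_{N-1}$ differ by a polynomial of degree at most two. Then $\tilde N=N$. After a relabeling of the agents other than 0, $\tilde P=P$ and each $\tilde f_i-f_i$, $i\ge1$, is a polynomial of degree at most two.

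Indeed, each cell then contains exactly one agent from each network.

Proposition 3 involves many experiments, each started at equilibrium. They can be replaced by a single run, in which agent 0 adds a vanishing signal to its own pair $(g_0,h_0)$. Let $V_1,V_2,\dots$ be a list of all finite sequences with entries in $(\mathbb Q\cap[-1,1])^2$, in which each sequence appears infinitely often.

**Algorithm 1** (probing by agent 0)

1. Choose $\delta>0$.
2. Form $w(0),w(1),\dots$ by concatenating, for $r=1,2,\dots$, a block of $r$ zeros and the sequence $(\delta/r)V_r$. Set $w(-1)=0$.
3. Run (1) with $\varphi_0(x_0(k))+w(k)$ in place of $\varphi_0(x_0(k))$, and record $s_0(k)$.

The signal $w$ does not depend on the network.

**Proposition 5.** Let Assumption 1 hold.

(i) If a run of (1) converges to an equilibrium, then for all sufficiently small $\delta$ the probed run with the same initial conditions converges to the same equilibrium.

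(ii) Consider two networks with the same $\varepsilon$, $f_0$ and $P_{00}$, probed with the same signal from arbitrary initial conditions. If both runs converge to equilibria and agent 0 records the same sequence $s_0(k)$ in both, then the networks are equivalent.

The proof of (ii) uses the recursion only near the equilibrium. It therefore also covers the threshold of [2], which is inactive near the optimum. Since the initial conditions are arbitrary, masking them does not affect the conclusion.

## IV. Examples

*The ring of [1].* The simulations in [1] use a ring with self-weights $1/2$ and costs

$$f_i(x)=c_ie^{a_ix}+d_ie^{-b_ix}\tag{3}$$

with independent uniform parameters. Almost surely Assumption 1 holds and the costs are distinct up to quadratic terms. Moreover, two functions of the form (3) that differ by a quadratic are equal. Among networks that satisfy Assumption 1(a) and have costs of this form, one convergent probed run therefore determines $N$, the ring and all the costs, up to relabeling.

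*Equivalent networks.* Join agent 0 to six agents with equal costs. Give each of the six the self-weight $0.7$ and the weight $0.1$ on each of its links. Whether the six form a hexagon or two triangles, the response is the same.

*Quadratic costs.* Here $\varphi_i$ is constant, so the response depends only on the numbers $b^TA^kb$. Let $N\ge5$, let $A$ have positive entries, and let $b$ have distinct entries. Take a small rotation $U$ that fixes $\mathbb 1$ and $b$ and does not commute with $A$. Replacing $A$ by $U^TAU$ gives an inequivalent network with the same response.

*Singular $A$.* If $P=\frac1N\mathbb 1\mathbb 1^T$, all agents share the same $s_i$ and $x_i$. The costs then enter the response only through their sum.

*Non-analytic costs.* Over a finite horizon, small inputs probe the costs only near $x^*$. They cannot detect a smooth modification supported elsewhere.

Thus non-quadratic costs, invertibility and analyticity are each needed in Proposition 3.

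## V. Comparison with linear observability

Let $\zeta$ be the unit delay, let $G(\zeta):=(I-\zeta A)^{-1}b$, and let $\Delta$ denote deviations from the equilibrium. Since $g_i'=xh_i'$, the derivative of $g_i-x^*h_i$ vanishes at $x^*$. To first order, therefore,

$$\Delta x_i=\frac{\varepsilon\zeta}{z^*\,(1-(1-\varepsilon)\zeta)}\,G_i(\zeta)\,(\Delta Y-x^*\Delta Z).$$

By (4) below, the linearized response then depends on the network only through

$$b^TG(\zeta)\qquad\text{and}\qquad\sum_{i\ge1}f_i'''(x^*)\,G_i(\zeta)^2 .$$

On the ring, $G_i=G_{N-i}$. Replacing both $f_i$ and $f_{N-i}$ by their average changes neither the equilibrium nor the linearized response. A linear analysis would thus conclude that each agent is shielded by its mirror image. By Corollary 4, for the costs (3) and $i\ne N-i$, this replacement almost surely changes the full response, for arbitrarily small inputs.

## VI. Conclusions and future works

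Under Assumption 1, the response of NRC at one agent determines the network exactly up to the equivalence of Definition 2. In exact arithmetic, neither distance nor symmetry of the graph protects the non-quadratic parts of distinct costs.

We expect the reconstruction to be badly conditioned for distant agents, and the precision it needs remains to be quantified. Vector-valued problems, singular matrices $A$ and purely passive observers also remain open.

## Appendix

### A. A causal description of the response

We treat the two networks of Proposition 3 as one system, driven by a common input. Let $\mathcal I$ be the disjoint union of their agents other than 0, so that $|\mathcal I|=n$. From now on $A$ is the block diagonal matrix of the two networks and $b$ is the stacked vector. The matrix $A$ is symmetric, nonnegative and invertible, with row sums at most one.

Put $\Delta\varphi_i(k):=\varphi_i(x_i(k))-\varphi_i(x^*)$. By (1),

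$$\Delta m=\zeta\Delta s+\zeta(1-\zeta)\Delta\varphi,\qquad \Delta s=A\Delta m+b\Delta u .$$

With $G:=(I-\zeta A)^{-1}b$ and $W:=\zeta(1-\zeta)(I-\zeta A)^{-1}A$, we obtain the exact relations

$$\Delta s=G\Delta u+W\Delta\varphi,\qquad
\Delta m=\zeta G\Delta u+\zeta(1-\zeta)(I-\zeta A)^{-1}\Delta\varphi.\tag{4}$$

The *depth* of $i$ is $d_i:=\min\{d:(A^db)_i>0\}$. By connectivity $d_i\le n-1$. Let $p_i:=(A^{d_i}b)_i$, and introduce the shifted variables

$$\hat s_i(t):=s_i(t+d_i),\qquad \hat x_i(t):=x_i(t+d_i+1).$$

Write $\Delta\hat\varphi_i(t):=\varphi_i(\hat x_i(t))-\varphi_i(x^*)$, with second component $\Delta\hat h_i(t)$. Then

$$\begin{aligned}
\Delta\hat s_i&=\zeta^{-d_i}G_i\,\Delta u+\sum_{l}\zeta^{d_l+1-d_i}W_{il}\,\Delta\hat\varphi_l,\\
\hat x_i(t)&=(1-\varepsilon)\hat x_i(t-1)+\varepsilon\,\hat y_i(t)/\hat z_i(t).
\end{aligned}\tag{5}$$

The kernel $\zeta^{-d_i}G_i$ is a power series with constant term $p_i$. If $(A^r)_{il}>0$ then $d_i\le d_l+r$, so the other kernels are power series without constant term. Consequently the shifted variables are at equilibrium for $t\le0$. For $t\geq1$,

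$$\hat s_i(t)=p_i\,\big(u(t)-Q_i(t)\big),\tag{6}$$

where $Q_i(t)=(Y_i(t),Z_i(t))$ depends only on $u(1),\dots,u(t-1)$.

Let $\mathcal U_t$ be the set of inputs $(u(1),\dots,u(t))$ for which $\hat z_i(t')>0$ for all $i$ and all $t'\le t$. By (6), it is obtained from $\mathcal U_{t-1}\times\mathbb R^2$ by imposing $Z(t)>\max_iZ_i(t)$. By induction, $\mathcal U_t$ is open and connected, it contains the constant input $s^*$, and all shifted variables up to time $t$ are real analytic on it. An analytic identity that holds near the constant input therefore holds on all of $\mathcal U_t$.

Let $\mathcal P_t$ be the partition of $\mathcal I$ that groups $i$ and $j$ when $\hat s_i(t)\equiv\hat s_j(t)$ on $\mathcal U_t$. Prefixing an input with $s^*$ delays all signals by one step, so $\mathcal P_{t+1}$ refines $\mathcal P_t$. There are at most $n-1$ strict refinements. With $L:=2n+1$, there is thus a time $t_0\geq1$ such that

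$$\mathcal P_{t_0}=\mathcal P_{t_0+L},\qquad t_0+L\le nL+1=T .$$

We call the cells of this partition *classes*. The members of a class $C$ have the same $\hat s_i(t)$, and hence the same $\hat x_i(t)=:\hat x_C(t)$, for $t\le t_0+L$. By (6) they also share the point $Q_C(t_0)$.

Conversely, suppose that $Q_i(t_0)\equiv Q_j(t_0)$. Then $\hat s_i(t_0)/p_i\equiv\hat s_j(t_0)/p_j$. The constant input gives $p_i=p_j$, so $i$ and $j$ are in the same class. A finite product of nonzero analytic functions on a connected open set is nonzero. Hence:

$$\text{for some input in }\mathcal U_{t_0-1},\text{ the points }Q_C(t_0)\text{ are pairwise distinct.}\tag{7}$$

### B. Two independence lemmas

**Lemma 6.** Let $(Y_j,Z_j)$ be finitely many distinct points. Let $F_j$ be real analytic functions on $\mathbb R$, none of which is a non-constant polynomial. If

$$\sum_jF_j\Big(\frac{Y-Y_j}{Z-Z_j}\Big)$$

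is an affine function of $(Y,Z)$ on the half-plane $Z>\max_jZ_j$, then every $F_j$ is constant.

*Proof.* Suppose not, and discard the constant $F_j$. By analyticity the identity extends to the half-plane determined by the remaining points. Translate $Z$ so that their largest $Z_j$ is zero, and let $J:=\{j:Z_j=0\}$. The $Y_j$ with $j\in J$ are distinct. Put $\theta_j:=(Y-Y_j)/Z$. Moving the other terms to the right-hand side gives

$$\sum_{j\in J}F_j(\theta_j)=R(Y,Z)\qquad(Z>0),$$

where $R$ is analytic on a half-plane $Z>-\gamma$ with $\gamma>0$.

The operator $D_l:=Z\big((Y-Y_l)\partial_Y+Z\partial_Z\big)$ has polynomial coefficients, and it satisfies $D_lF(\theta_j)=(Y_j-Y_l)F'(\theta_j)$. Fix $j\in J$ and apply $D_l$ for all $l\in J\setminus\{j\}$. Only the $j$th term survives, as a nonzero multiple of $F_j^{(|J|-1)}(\theta_j)$. The right-hand side remains continuous at $(Y_j,0)$.

Approaching this point along $Y=Y_j+\theta Z$ shows that $F_j^{(|J|-1)}(\theta)$ does not depend on $\theta$. So $F_j$ is a non-constant polynomial, which is a contradiction. ∎

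Write $\eta_l(x):=h_l(x)-h_l(x^*)$.

**Lemma 7.** Let $K_0$ and $K_l$, $l\in\mathcal I$, be power series in $\zeta$, each equal to a polynomial of degree at most $L$ divided by $\det(I-\zeta A)$. Suppose that the signal

$$K_0\,\Delta Z+\sum_lK_l\,\Delta\hat h_l$$

vanishes at all times $t\le t_0+L$, for all inputs near the constant one. Then $K_0=0$, and for every class $C$ and every $x\in\mathbb R$,

$$\sum_{l\in C}K_l(\zeta)\,\eta_l(x)=0 .$$

*Proof.* Let $K_{l,\tau}$ be the coefficient of $\zeta^\tau$ in $K_l$, and put $F_{C,\tau}:=\sum_{l\in C}K_{l,\tau}\eta_l$. For $t\le t_0+L$, the hypothesis gives on $\mathcal U_t$

$$\sum_{\tau=0}^{t-1}\Big(K_{0,\tau}\,\Delta Z(t-\tau)+\sum_CF_{C,\tau}\big(\hat x_C(t-\tau)\big)\Big)=0 .$$

Suppose that $K_{0,\tau}$ or some $F_{C,\tau}$ is nonzero for some $\tau\le L$, and take the least such $\tau$. At $t=t_0+\tau$ the identity says that

$$K_{0,\tau}\,\Delta Z(t_0)+\sum_CF_{C,\tau}\big(\hat x_C(t_0)\big)$$

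does not depend on $u(t_0)=(Y,Z)$. Fix the earlier inputs as in (7). By (5) and (6),

$$\hat x_C(t_0)=(1-\varepsilon)\,\hat x_C(t_0-1)+\varepsilon\,\frac{Y-Y_C}{Z-Z_C},$$

where $(Y,Z)$ ranges over the half-plane $Z>\max_CZ_C$.

By Assumption 1(b), no $F_{C,\tau}$ is a non-constant polynomial. Lemma 6 shows that each is constant, hence zero because it vanishes at $x^*$. Then $K_{0,\tau}=0$ as well, which is a contradiction.

Thus the series in the conclusion have zero coefficients up to order $L$. Multiplied by $\det(I-\zeta A)$ they are polynomials of degree at most $L$, so they vanish identically. ∎

### C. Proof of Proposition 3

*(i) implies (ii).* Costs that differ by a quadratic have functions $\varphi_i$ that differ by a constant, which cancels in (1). By conditions 2 and 3 of Definition 2 and induction on $k$, the variables $x_i$, $s_i$, $m_i$ are constant on cells. So is $b_i$, and condition 1 gives equal responses.

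It is clear that (ii) implies (iii). To prove that (iii) implies (i), we show that the classes satisfy Definition 2.

*Step 1: relations within a class.* Let $i$ and $j$ be in the same class, and subtract the second components of their equations (5). After multiplication by $\det(I-\zeta A)$, the entries of $G$ and $W$ have degrees at most $n-1$ and $n+1$. Since $d_l+1\le n$, Lemma 7 applies.

To express its conclusion, let $E\subset\mathbb R^{\mathcal I}$ be the space of vectors that are constant on classes. Let $H_C$ be the span of the vectors $(\eta_l(x))_{l\in C}$, $x\in\mathbb R$, extended by zero outside $C$. Put $H:=\bigoplus_CH_C$ and $\Lambda_\zeta:=\operatorname{diag}(\zeta^{d_l})$. All the series converge for real $\zeta\in(0,1)$, and for these values Lemma 7 gives

$$G(\zeta)\in\Lambda_\zeta E,\qquad W(\zeta)\,\Lambda_\zeta H\subset\Lambda_\zeta E.\tag{8}$$

*Step 2: counting dimensions.* The matrix $W(\zeta)$ is invertible, with inverse $(A^{-1}-\zeta I)/(\zeta(1-\zeta))$. Hence $\dim H\le\dim E$, which is the number of classes.

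No $\eta_l$ is identically zero. So each $H_C$ is one-dimensional, and it is spanned by a vector $\omega_C$ with no zero entry on $C$. The inclusion in (8) is then an equality. Using also $(A^{-1}-\zeta I)G(\zeta)=A^{-1}b$, we get for all $\zeta\in(0,1)$

$$(A^{-1}-\zeta I)\,\Lambda_\zeta E=\Lambda_\zeta H,\qquad A^{-1}b\in\Lambda_\zeta H.\tag{9}$$

*Step 3: the classes are equitable.* Call a class *flat* if its members have equal depth. Let $E_0$ be the span of the indicator vectors $\mathbb 1_C$ of the flat classes.

On a flat class $C$, every vector of $\Lambda_\zeta H$ is a multiple of $\omega_C$. On a class $C$ that is not flat, a fixed vector that is a multiple of $\Lambda_\zeta\omega_C$ for every $\zeta$ must be zero, because the ratio of two entries of different depths would otherwise vary with $\zeta$.

Let $C$ be flat. Then $\mathbb 1_C\in\Lambda_\zeta E$, so (9) gives

$$A^{-1}\mathbb 1_C-\zeta\mathbb 1_C\in\Lambda_\zeta H\qquad\text{for all }\zeta\in(0,1).\tag{10}$$

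Restrict (10) to $C$ and subtract for two values of $\zeta$. This shows that $\omega_C$ is a multiple of $\mathbb 1_C$, and it does so for every flat class.

It now follows from (10) that $A^{-1}\mathbb 1_C$ is constant on each flat class and zero on the other classes. That is, $A^{-1}\mathbb 1_C\in E_0$. In the same way, (9) gives $A^{-1}b\in E_0$. Hence $A^{-1}E_0=E_0$, and so $AE_0=E_0$ and $b\in E_0$.

In particular, $A^{d_i}b\in E_0$ for each $i$. The $i$th entry of this vector is positive, so $i$ belongs to a flat class. Therefore all classes are flat and $E=E_0$.

The relations $AE=E$ and $b\in E$ are condition 3 of Definition 2. Since $\omega_C$ is a multiple of $\mathbb 1_C$, the functions $\eta_l$ coincide on each class. This is condition 2.

*Step 4: the classes are balanced.* Let $\sigma_l=1$ on the first network and $\sigma_l=-1$ on the second. By (2), (4) and the symmetry of $A$, the second component of the difference of the responses is

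$$\zeta\sum_l\sigma_lb_lG_l\,\Delta Z+\sum_l\sigma_l\,(1-\zeta)\,\zeta^{d_l+2}\,G_l\,\Delta\hat h_l .$$

By (iii), this signal vanishes up to time $T\ge t_0+L$ for inputs near the constant one. Its kernels again have numerators of degree at most $L$. Lemma 7 gives, for each class $C$,

$$\sum_{l\in C}\sigma_l\,\zeta^{d_l}\,G_l(\zeta)\,\eta_l(x)=0 .$$

By Step 3 and (8), $d_l$, $G_l$ and $\eta_l$ are the same for all $l\in C$. Neither $G_l$ nor $\eta_l$ is identically zero. Therefore $\sum_{l\in C}\sigma_l=0$, which is condition 1. ∎

### D. Proof of Proposition 5

*Local stability.* Consider one network, including agent 0, and let $e_0$ be the indicator vector of that agent. Define $\varrho(k):=s(k)-\varphi(x(k-1))-e_0w(k-1)$. Then

$$\begin{aligned}
s(k+1)&=P\big(\varrho(k)+\varphi(x(k))+e_0w(k)\big),\\
\varrho(k+1)&=P\varrho(k)+(P-I)\big(\varphi(x(k))+e_0w(k)\big).
\end{aligned}$$

Together with the update of $x$, this is a recursion for $\chi:=(x,s,\varrho)$ that is analytic near an equilibrium. It conserves $\mathbb 1^T\varrho$. A run that converges to an equilibrium therefore has $\mathbb 1^T\Delta\varrho=0$ throughout.

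Linearize on this affine set with $w=0$. Write $\varrho=(\varrho^y,\varrho^z)$ and order the variables as

$$\varrho^y-x^*\varrho^z,\qquad y-x^*z,\qquad x,\qquad \varrho^z,\qquad z .$$

Since $(g_i-x^*h_i)'(x^*)=0$, the Jacobian is block triangular. Its diagonal blocks are $P|_{\mathbb 1^\perp}$, $0$, $(1-\varepsilon)I$, $P|_{\mathbb 1^\perp}$ and $0$, so its spectral radius is less than one. Hence there are a norm and constants $\lambda<1$ and $c$ such that, whenever $\Delta\chi(k)$ and $w(k)$ are small,

$$\|\Delta\chi(k+1)\|\le\lambda\|\Delta\chi(k)\|+c\,|w(k)|.\tag{11}$$

*Proof of (i).* The unprobed run enters an arbitrarily small ball around the equilibrium in finite time. By continuity, so does the probed run if $\delta$ is small, and it has the same value of $\mathbb 1^T\varrho$. By (11), for small $\delta$ it remains in the ball. It converges because $w(k)\to0$.

*Proof of (ii).* The two equilibria have the same $s^*=\lim_ks_0(k)$. Let $T$ be as in Proposition 3. For small $V\in\mathbb R^{2T}$, start both networks at equilibrium and apply $(w(0),\dots,w(T-1))=V$. Let $\mathcal D(V)$ be the difference between the two resulting records $(s_0(1),\dots,s_0(T))$. The function $\mathcal D$ is analytic near zero.

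Fix a rational $V\in[-1,1]^{2T}$, and consider the infinitely many $r$ with $V_r=V$. Take $\lambda<1$ large enough that (11) holds for both networks. For large $r$, the block of $r$ zeros brings both actual runs within $O(\lambda^r)$ of their equilibria. The next $T$ steps depend smoothly on the state, and the two actual records agree. Therefore

$$\mathcal D(\delta V/r)=O(\lambda^r)$$

along these values of $r$.

If $\mathcal D$ had a lowest nonzero homogeneous Taylor term, this estimate would force that term to vanish at every such rational $V$, which is impossible. So $\mathcal D\equiv0$ near zero.

For every small perturbation from equilibrium, agent 0 thus has the same $s_0$ in both networks. It then has the same $x_0$, the same messages $u=m_0$, and the same response $o=s_0-P_{00}u$.

Finally, $u(k)$ equals $w(k-1)$ plus a function of the earlier values of $w$. The map from $V$ to $(u(1),\dots,u(T))$ is therefore a local diffeomorphism onto a neighborhood of the constant input. Statement (iii) of Proposition 3 holds, and the networks are equivalent. ∎
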